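\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\providecommand{\keywords}[1]{\noindent\textbf{\textit{Keywords: }} #1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Tra}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Stability of optimal weights in the $\alpha$-cut fuzzy best-worst method: an impossibility theorem and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-cut Fuzzy Best-Worst Method ($\alpha$-FBWM) of Ratandhara and Kumar fits fuzzy weights to fuzzy judgments at all membership levels, using exact fuzzy division. Its degree of approximation concerns the objective value, whereas decisions are made with the weights. We determine how well the judgments determine the weights, for judgments on a bounded scale, weights of arbitrary shape and the supremum metric on $\alpha$-cuts. First we prove an impossibility theorem. On a connected comparison graph, a continuous weighting method that is exact on consistent judgments exists if and only if the graph is a star. Hence there is none for best-worst comparisons or complete comparison matrices with at least three criteria. We then measure the instability. On every connected graph other than a star, if the cut endpoints of the judgments range over a H\"older ball of order $r\geq1$, the worst change of the optimal weights under a perturbation of size $\delta$ has exact order $\delta^{1-1/r}$, and the least worst-case error obtainable from $m$ cuts has exact order $m^{1-r}$. For arbitrary shapes, the best Lipschitz constant of a method that may miss the optimal value by $\tau$ has exact order $1/\tau$ as $\tau\to0$. The H\"older upper bounds come from an error bound, valid for all shapes, in terms of the total variation that a grid of levels misses. For triangular and trapezoidal judgments, it shows that the optimal weights are Lipschitz stable and that the interval-weights computed from $m$ equally spaced cuts have error $O(m^{-2})$.
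\end{abstract}

\keywords{Multi-criteria decision-making, Fuzzy best-worst method, $\alpha$-cut intervals, Impossibility theorem, Error bound, Total variation}

\section{Introduction}
Many methods of Multi-Criteria Decision-Making (MCDM) derive the weights of criteria from pairwise comparisons. AHP \cite{saaty} compares all pairs, while the Best-Worst Method (BWM) of Rezaei \cite{rezaei15} uses only the pairs that contain the best or the worst criterion. Two requirements on such a method go back to Fichtner \cite{fichtner}; see also \cite{bryson,csato}. It should be \emph{correct}, that is, reproduce the judgments whenever they are consistent. It should also be \emph{continuous}, so that a small change in the judgments has a small effect on the weights. For crisp matrices, both the eigenvector and the geometric mean meet these requirements.

Imprecise judgments are often modelled by fuzzy numbers, as in fuzzy AHP \cite{buckley,laarhoven} and in the Fuzzy BWM of Guo \& Zhao \cite{guo}. The latter uses three points of each judgment. Ratandhara \& Kumar \cite{rk} introduced $\alpha$-FBWM, which uses all $\alpha$-cuts and exact fuzzy division. Their problem has infinitely many constraints, so they pass to finitely many levels and to triangular weights. They assess this step by a Degree of Approximation (DoA), which compares objective values. Sharma \& Kumar \cite{sk} have since proposed a linear version with triangular weights and its own error estimate.

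The purpose of this procedure is to approximate the optimal \emph{weights}. This raises two questions. Is a nearly optimal weight set near an optimal one? How many cuts, known to what precision, determine the optimal weights? The second question matters because a decision maker can only describe a membership function approximately. For finitely many linear inequalities, such questions are answered by Hoffman's error bound \cite{hoffman}, but its constant depends on the system and may grow as levels are added. Stability theorems for fuzzy linear systems, such as that of Full\'er \cite{fuller}, concern a different notion of solution. We know of no earlier answer for the problem of \cite{rk}.

We answer both questions, for judgments in a fixed range $[1/S,S]$, weights of arbitrary shape and the supremum metric. The comparison graph may be any connected graph. Theorem \ref{impossible} shows that \emph{correctness and continuity are incompatible} under exact fuzzy division, unless the graph is a star. No other choice of objective function or normalization avoids this. Smoothness of the judgments restores stability, at the rates in Table \ref{rates}. For arbitrary shapes, stability can be gained by giving up some accuracy: a method that may miss the optimal value by a small $\tau$ can have a Lipschitz constant of order $1/\tau$, and on graphs other than stars no smaller order is possible (Theorems \ref{lower} and \ref{regularized}).

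\begin{table}[ht]
\caption{Worst-case behaviour of optimal weights on a fixed connected graph other than a star (Theorems \ref{lower} and \ref{stability})\label{rates}}
\centering
\begin{tabular}{|l||c|c|}
\hline
Cut endpoints of the judgments & Effect of a perturbation & Least error\\
 & of size $\delta$ within the class & from $m$ cuts\\
\hline\hline
Lipschitz ball & $\Theta(1)$ & $\Theta(1)$\\
\hline
H\"older ball of order $r>1$ & $\Theta(\delta^{1-1/r})$ & $\Theta(m^{1-r})$\\
\hline
\end{tabular}
\end{table}

The upper bounds in the table rest on Theorem \ref{error}, an error bound that needs no assumption on shapes. In it, the mesh of a grid is replaced by the total variation that the grid fails to detect in certain products of judgments. For triangular and trapezoidal judgments, it gives Lipschitz stability. It also shows that for such judgments the interval-weights of the discretized problem converge at second order, once the weights are no longer required to be triangular (Theorem \ref{grid}).

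The proofs use several classical ideas: path potentials for difference constraints \cite[Chapter 8]{schrijver}, the two-point lattice argument in the Stone--Weierstrass theorem \cite{stone}, Robinson's use of a strictly feasible point \cite{robinson}, and the adversary argument of information-based complexity \cite{tww}. The instability is related to the failure of staircases to approximate the length of a diagonal, and our modulus is close in spirit to truncated variation \cite{lochowski}.

Section 2 fixes the notation. Section 3 contains the impossibility theorem and the lower bounds. Section 4 contains the upper bounds and two examples, and Section 5 lists conclusions and open questions.

\section{Preliminaries}
\begin{definition}[\cite{gv}]
A \emph{positive fuzzy number} $\tilde a$ is given by its cuts $[a^l(\alpha),a^u(\alpha)]$, $\alpha\in[0,1]$, where level $0$ stands for the closure of the support. The \emph{endpoint functions} satisfy $0<a^l\leq a^u$, $a^l$ is non-decreasing, $a^u$ is non-increasing, and both are left-continuous on $(0,1]$ and right-continuous at $0$. The quotient $\tilde a/\tilde b$ has cuts $[a^l/b^u,a^u/b^l]$.
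\end{definition}

\begin{definition}
A \emph{comparison graph} $G$ on $n\geq2$ criteria is a set $E$ of ordered pairs of distinct criteria. In all graph-theoretic terms we ignore the order, and we always assume that $G$ is connected. It is a \emph{star} if one criterion belongs to every pair. Fix $S>1$. A \emph{Fuzzy Pairwise Comparison System} (FPCS) is a family $A=(\tilde a_{ij})_{(i,j)\in E}$ of fuzzy numbers with cuts in $[1/S,S]$.
\end{definition}

In BWM, $E$ consists of $(b,w)$ and the pairs $(b,i),(i,w)$ for $i\neq b,w$, and usually $S=9$. For $n\geq3$ this graph contains a triangle.

\begin{definition}
A \emph{weight set} $W=(\tilde w_1,\dots,\tilde w_n)$ is a list of positive fuzzy numbers. It is \emph{normalized} if $\sum_iR(\tilde w_i)=1$, where
\[R(\tilde w)=\tfrac16\big(w^l(0)+2w^l(1)+2w^u(1)+w^u(0)\big).\]
\end{definition}

On triangular numbers, $R$ is the defuzzification used in \cite{guo,rk}. All endpoint values of a normalized weight set are at most $6$, and at least one of them is at least $1/n$.

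Let $V=\{1^l,1^u,\dots,n^l,n^u\}$, and write $W_v$, $v\in V$, for the endpoint functions of $W$. The \emph{compared triples} of $A$ are $(i^l,j^u,a_{ij}^l)$ and $(i^u,j^l,a_{ij}^u)$ for $(i,j)\in E$. A \emph{grid} is a finite subset of $[0,1]$ containing $0$ and $1$. Its \emph{cells} are the closed intervals between consecutive points. The grid of $m$ equally spaced points is $F_m$. The letter $\Lambda$ denotes either $[0,1]$ or a grid.

\begin{definition}
Put
\begin{equation}\label{problem}
\eta_\Lambda(W,A)=\sup_{\alpha\in\Lambda}\ \max_{(v,v',a)}\left|\frac{W_v(\alpha)}{W_{v'}(\alpha)}-a(\alpha)\right|,\qquad \epsilon_\Lambda^*(A)=\inf_W\eta_\Lambda(W,A),
\end{equation}
where the maximum is over compared triples. Let $\Opt_\Lambda(A)$ be the set of normalized minimizers. We omit the subscript when $\Lambda=[0,1]$. As in \cite{rk}, $W$ is \emph{accurate} if $\eta(W,A)=0$, and $A$ is \emph{consistent} if it has an accurate weight set. We then say that $W$ \emph{generates} $A$.
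\end{definition}

For the BWM graph and $\Lambda=[0,1]$, \eqref{problem} is the infinite problem of \cite[Subsection 4.1]{rk}, taken over positive weights.

For two FPCSs or two weight sets, $d_\Lambda$ denotes the supremum over $\Lambda$ of the absolute differences of corresponding endpoint functions. We write $\dist_\Lambda$ for the distance from a point to a set and $D_\Lambda$ for the Hausdorff distance between sets. Directly from \eqref{problem},
\begin{equation}\label{value}
|\eta(W,A)-\eta(W,A')|\leq d(A,A'),\qquad |\epsilon^*(A)-\epsilon^*(A')|\leq d(A,A').
\end{equation}
Equal crisp weights show that $\epsilon_\Lambda^*(A)\leq S$.

\begin{definition}
Fix $L>0$. For $r\geq1$, write $r=t+\gamma$ with an integer $t\geq0$ and $0<\gamma\leq1$. The class $\Hol_r$ consists of the FPCSs whose endpoint functions $a$ satisfy
\[|a^{(j)}|\leq L\quad(1\leq j\leq t),\qquad |a^{(t)}(\alpha)-a^{(t)}(\beta)|\leq L|\alpha-\beta|^\gamma .\]
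Thus $\Hol_1$ is the Lipschitz class. The class $\Tra$ consists of the FPCSs with affine endpoint functions, that is, with triangular or trapezoidal judgments.
\end{definition}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $G$ and $S$, and also on $r$ and $L$ when $\Hol_r$ is involved.

\section{Limitations of exact fuzzy weighting methods}
\begin{definition}
A \emph{weighting method} $M$ assigns a normalized weight set $M(A)$ to each FPCS $A$. It is \emph{correct} if $M(A)$ is accurate whenever $A$ is consistent. Continuity refers to the metric $d$.
\end{definition}

Suppose that $G$ is not a star. Then it has an edge $\{p,q\}$ both of whose ends have another neighbour. Fix a neighbour $p'\neq p$ of $q$ and a neighbour $q'\neq q$ of $p$; we allow $p'=q'$. For $I=[\alpha',\alpha'']$, put
\[J_I(W)=\log\frac{w_p^u(\alpha')}{w_p^u(\alpha'')},\qquad J(W)=J_{[0,1]}(W).\]
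These quantities are unchanged by normalization.

\begin{lemma}\label{rigid}
Let $W$ generate $A$. Suppose that one of $w_p^u,w_{p'}^u$ and one of $w_q^l,w_{q'}^l$ are constant on $I$. If $\eta(X,A)\leq\tau\leq1/(2S)$, then $|J_I(X)-J_I(W)|\leq8S\tau$.
\end{lemma}
\begin{proof}
Let $g_1,g_2,g_3,g_4$ be the functions $\log(X_v/W_v)$ for $v=(p')^u,q^l,p^u,(q')^l$, in this order. Consecutive symbols belong to a compared triple. Since $|\log(1+y)|\leq2|y|$ for $|y|\leq1/2$, we have $|g_j-g_{j+1}|\leq2S\tau$. So each $g_j$ is within $4S\tau$ of $g_3$. On $I$, one of $g_1,g_3$ is non-increasing and one of $g_2,g_4$ is non-decreasing. These two facts bound $g_3(\alpha')-g_3(\alpha'')=J_I(X)-J_I(W)$ from below by $-8S\tau$ and from above by $8S\tau$.
\end{proof}

Fix a non-decreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $k\geq1$, define two staircases on $[0,1]$ by
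\begin{equation}\label{stairs}
\varphi_k(s)=\frac1k\sum_{j=0}^{k-1}\chi(2ks-2j),\qquad \psi_k(s)=\frac1k\sum_{j=0}^{k-1}\chi(2ks-2j-1).
\end{equation}
Both map each cell of $F_{k+1}$ onto itself and fix its ends. So they are within $1/k$ of each other and of the identity. On each half of a cell, one of them is constant.

\begin{theorem}\label{impossible}
A correct and continuous weighting method exists on a connected graph $G$ if and only if $G$ is a star. If $G$ is not a star, every correct method is discontinuous at every FPCS generated by triangular weights with positive left and right spreads. This remains true when the method is restricted to consistent FPCSs.
\end{theorem}
\begin{proof}
On a star, give the centre $o$ the crisp weight $1$. Give each other criterion $j$ the weight $\tilde a_{jo}$ if $(j,o)\in E$, and $1/\tilde a_{oj}$ otherwise. Then normalize. This method is continuous. It is correct because $\tilde a_{oj}=1/\tilde a_{jo}$ whenever both belong to a consistent FPCS.

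Now let $G$ not be a star. Let $M$ be correct, and suppose that its restriction to consistent FPCSs is continuous at $A$. Let $W$ be any weight set with continuous endpoint functions that generates $A$. Form $W_k$ by composing $w_p^u,w_q^l$ with $\varphi_k$ and $w_{p'}^u,w_{q'}^l$ with $\psi_k$. The supports do not change, so $W_k$ generates an FPCS $A_k$. By uniform continuity, $d(A_k,A)\to0$. Lemma \ref{rigid} with $\tau=0$, applied to each half-cell, gives
\[J(M(A_k))=J(W_k)=J(W).\]
Letting $k\to\infty$, we get $J(M(A))=J(W)$ for \emph{every} such $W$.

Suppose that $W$ is triangular with positive spreads. For small $\lambda>0$, multiplying all its endpoint functions by $e^{\lambda(1-\alpha)}$ preserves their monotonicity and their ratios. The new weight set also generates $A$, and its value of $J$ is $J(W)+\lambda$. This is a contradiction.
\end{proof}

\begin{remark}
The proof uses no objective function and no particular normalization. It therefore applies equally to minimax, least squares and logarithmic models, as soon as they reproduce every consistent FPCS.
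\end{remark}

The next theorem shows how much of the instability survives under smoothness assumptions, or when some error is tolerated.

\begin{theorem}\label{lower}
Let $G$ be connected and not a star, and let $r\geq1$.
\begin{enumerate}[(a)]
\item For each $0<\delta\leq1$, there are consistent $A^+,A^-\in\Hol_r$ with $d(A^+,A^-)\leq\delta$ such that $d(X^+,X^-)\geq c\,\delta^{1-1/r}$ for all $X^+\in\Opt(A^+)$ and $X^-\in\Opt(A^-)$.
\item Suppose that a deterministic procedure reads the judgments at no more than $m\geq1$ levels, possibly chosen adaptively, and returns a weight set $Y$. Then $\dist(Y,\Opt(A))\geq c\,m^{1-r}$ for some consistent input $A\in\Hol_r$.
\item There is $\tau_0=\tau_0(G,S)>0$ with the following property. If $0<\tau\leq\tau_0$ and $\eta(M(A),A)\leq\tau$ for all consistent $A$, then every Lipschitz constant of $M$ is at least $c/\tau$.
\end{enumerate}
If $G$ contains an odd cycle, as in BWM with $n\geq3$, then (a) and (b) also hold for the defuzzified vectors $(R(\tilde w_1),\dots,R(\tilde w_n))$ in the maximum norm.
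\end{theorem}
\begin{proof}
We use the variable $s=1-\alpha$. Let $k\geq1$, and let $Q$ be a set of cells of $F_{k+1}$ in this variable. Let $\psi_Q$ equal $\varphi_k$ on the cells in $Q$ and $\psi_k$ on the others. For $0<\theta\leq1$, put $\sigma=\theta k^{1-r}$. Define weight sets by their cuts:
\[W^+:\ \big[1,\ e^{\sigma\varphi_i^+(s)+\theta_is}\big],\qquad W^-:\ \big[e^{-\sigma\varphi_i^-(s)},\ e^{\theta_is}\big]\qquad(i=1,\dots,n).\]
Here $\varphi_{p'}^+=\varphi_{q'}^-=\psi_Q$, all other $\varphi_i^\pm$ equal $\varphi_k$, $\theta_q=\theta$, and all other $\theta_i$ are $0$. Let $A^\pm$ be generated by $W^\pm$.

For each fixed $j\geq1$, the $j$th derivatives of $\sigma\varphi_k$ and $\sigma\psi_Q$ are $O(\theta k^{j-r})$. Over a distance $y$, the $t$th derivatives therefore change by at most $C\theta y^\gamma$. For $r=1$ this is the bound on the first derivative, and for $r>1$ it follows from $\min\{k^{-\gamma},k^{1-\gamma}y\}\leq y^\gamma$. So we can fix a small $\theta$, independent of $k$ and $Q$, for which $A^\pm\in\Hol_r$.

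If $Q$ contains all cells, then $W^+=e^{\sigma\varphi_k}W^-$, and both generate the same FPCS $A^0$. For any $Q$, the systems $A^\pm$ agree with $A^0$ on $F_{k+1}$ and on the cells in $Q$, and
\begin{equation}\label{close}
d(A^+,A^-)\leq C\sigma/k\leq Ck^{-r}.
\end{equation}
Lemma \ref{rigid} applies to $W^\pm$ on both halves of every cell outside $Q$. On each cell $I$, we have $J_I(W^+)=\sigma/k$ and $J_I(W^-)=0$. If $X^\pm$ is accurate for $A^\pm$, then $X^\pm_{p^u}/X^\pm_{q^l}=e^{\sigma\varphi_k}$. By monotonicity, $0\leq J_I(X^\pm)\leq\sigma/k$ on every cell, including those in $Q$. Summing over the cells gives
\begin{equation}\label{gap}
J(X^+)-J(X^-)\geq\sigma\Big(1-\frac{2|Q|}{k}\Big).
\end{equation}

Next, let $X$ be normalized with $\eta(X,A)\leq1/(2S)$ for some $A$. Any two endpoint values of adjacent criteria have a ratio in $[1/(2S),2S]$. Since $G$ is connected, all values of $X$ are at least $n^{-1}(2S)^{-n}$. Hence, for two such weight sets,
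\begin{equation}\label{Jlip}
d(X,X')\geq c\,|J(X)-J(X')|.
\end{equation}

For (a), take $Q=\emptyset$ and the least $k$ for which the right side of \eqref{close} is at most $\delta$. Then $\sigma\geq c\,\delta^{1-1/r}$, and \eqref{gap} and \eqref{Jlip} apply.

For (b), take $k=3m$ and run the procedure on $A^0$. Let $Q$ consist of at most $m$ cells covering the levels that it reads. The procedure then returns the same $Y$ on $A^+$ and on $A^-$. By \eqref{gap} and \eqref{Jlip}, any member of $\Opt(A^+)$ is at least $c\sigma$ away from any member of $\Opt(A^-)$. So $Y$ is at least $c\sigma/2$ away from one of these sets.

For (c), take $r=L=1$, $Q=\emptyset$, $\tau_0=\theta/(64S)$ and $k=\lfloor\tau_0/\tau\rfloor$. Lemma \ref{rigid} on the $2k$ half-cells gives
\[J(M(A^+))-J(M(A^-))\geq\theta-32kS\tau\geq\theta/2 .\]
Since $d(A^+,A^-)\leq C\tau$, the claim follows from \eqref{Jlip}.

Finally, suppose that $G$ has an odd cycle. Then any two symbols in $V$ are joined by a chain of compared triples. So the judgments at one level determine an accurate weight set at that level up to a common factor. In particular, each accurate $X=X^\pm$ is proportional to $W^-$ at level $0$ and at level $1$, and the quotient of the two factors is $e^{J(X)}$. This gives
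\[\frac{R(\tilde x_q)}{R(\tilde x_p)}=1+\frac{e^\theta-1}{1+e^{-\sigma}+4e^{-J(X)}} .\]
Here $0\leq J(X)\leq\sigma\leq1$. In this range, the derivative of the right side with respect to $J(X)$ is at least $c$. Since the normalized values of $R$ lie in $[c,1]$, inequality \eqref{Jlip} also holds for the defuzzified vectors of $X^+$ and $X^-$. The proofs of (a) and (b) now go through unchanged.
\end{proof}

\begin{remark}
We may multiply the $i$th weight of $W^\pm$ by a constant $\kappa_i$, provided that all $\kappa_i/\kappa_j$ lie in $(1/S,S)$. Only the constants in the proof change. For BWM with $S=9$, the choice $\kappa_b=4$, $\kappa_w=1$ and $\kappa_i=2$ otherwise gives, for small $\theta$, judgments that respect the roles of the best and the worst criterion.
\end{remark}

\section{Stability and degree of approximation of $\alpha$-FBWM}
In this section, $G$ is any connected graph. We show that the three orders in Theorem \ref{lower} are attained, and then study the discretized problem.

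\subsection{Optimal weights and a stable weighting method}
Fix $A$ and $\epsilon\geq0$, and write $y_+=\max\{y,0\}$. We build a directed graph on $V$ in which each arc $e$, from $e^-$ to $e^+$, carries a multiplier $h_e(\alpha)$. Each compared triple $(v,v',a)$ gives an arc $v'\to v$ with multiplier $(a-\epsilon)_+$ and an arc $v\to v'$ with multiplier $1/(a+\epsilon)$. Each criterion gives an arc $i^l\to i^u$ with multiplier $1$. There are $N=4|E|+n$ arcs, and every multiplier is a monotone function with values in $[0,S]$.

An \emph{$\epsilon$-solution on $\Lambda$} is a function $x:V\times\Lambda\to(0,\infty)$ that satisfies the \emph{level constraints}
\[x_{e^+}(\alpha)\geq h_e(\alpha)\,x_{e^-}(\alpha)\qquad\text{for all arcs $e$ and all }\alpha\in\Lambda,\]
and the \emph{nesting constraints} that each $x_{i^l}$ is non-decreasing and each $x_{i^u}$ is non-increasing. A weight set $W$ is an $\epsilon$-solution on $\Lambda$ exactly when $\eta_\Lambda(W,A)\leq\epsilon$. On a grid $F$, we regard the nesting constraints as arcs of multiplier $1$ between consecutive levels. All constraints are then arcs of a finite graph on $V\times F$.

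We use three elementary facts.
\begin{enumerate}[(P1)]
\item The constraints are preserved by pointwise infima and by finite-valued pointwise suprema of arbitrary families of non-negative functions.
\item An $\epsilon$-solution on a grid extends to a weight set by linear interpolation. An $\epsilon$-solution on $[0,1]$ becomes a weight set if we take left limits on $(0,1]$ and right limits at $0$. This \emph{regularization} is again an $\epsilon$-solution, because the multipliers have the same one-sided continuity. It preserves order, does not increase $d$, and fixes every weight set.
\item If $W$ is normalized and $W\leq Z\leq W+\rho$ on $\Lambda$, then the normalization of $Z$ is within $6n\rho$ of $W$ on $\Lambda$. Indeed, the normalizing divisor lies in $[1,1+n\rho]$.
\end{enumerate}

A \emph{path} $\pi$, from $\pi^-$ to $\pi^+$, is directed and has no repeated vertex. It may have no arcs. We write $h_\pi$ for the product of its multipliers.

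\begin{lemma}\label{repair}
Consider a finite directed graph with multipliers $h_e\geq0$. Suppose that the system $z_{e^+}\geq h_ez_{e^-}$ has a positive solution $z$. For a positive vector $x$, put $\bar x_v=\max_{\pi^+=v}h_\pi x_{\pi^-}$. Then $\bar x$ solves the system, $\bar x\geq x$, and
\begin{align}
\bar x_v&\leq x_v\prod_e\max\Big\{1,\frac{h_ex_{e^-}}{x_{e^+}}\Big\},\label{mult}\\
\bar x_v&\leq x_v+\frac{\max z}{\min z}\sum_e(h_ex_{e^-}-x_{e^+})_+ .\label{add}
\end{align}
\end{lemma}
\begin{proof}
The product of the multipliers along a walk from $v'$ to $v$ is at most $z_v/z_{v'}$. In particular, it is at most $1$ on a cycle. So the maximum over paths equals the maximum over walks, which shows that $\bar x$ is a solution. The path without arcs gives $\bar x\geq x$. For a path $\pi=e_1\cdots e_k$ ending at $v$,
\[h_\pi x_{\pi^-}=x_v\prod_{j}\frac{h_{e_j}x_{e_j^-}}{x_{e_j^+}}=x_v+\sum_j\big(h_{e_j}x_{e_j^-}-x_{e_j^+}\big)\prod_{i>j}h_{e_i}.\]
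No arc occurs twice, so both bounds follow.
\end{proof}

We call $(h_ex_{e^-}-x_{e^+})_+$ the \emph{violation} of the arc $e$. From now on, $\pi$ ranges over the paths of the graph on $V$. Their number depends only on $G$. We write $\Var$ for total variation on $[0,1]$.

\begin{proposition}\label{exist}
There is $K=K(G,S)$ such that, for all $A$ and $\Lambda$, some $\epsilon_\Lambda^*(A)$-solution on $\Lambda$ takes its values in $[1,K]$. In particular, $\Opt_\Lambda(A)\neq\emptyset$.
\end{proposition}
\begin{proof}
Let $\epsilon>\epsilon_\Lambda^*(A)$ and let $F\subseteq\Lambda$ be a grid. An $\epsilon$-solution on $F$ exists. Put $y_v(\alpha)=\max_{\pi^+=v}h_\pi(\alpha)$. Lemma \ref{repair}, applied at a single level to the all-ones vector, shows that $y$ satisfies the level constraints on $F$.

Each $h_\pi$ is a product of fewer than $2n$ monotone functions with values in $[0,S]$. Therefore $1\leq y\leq S^{2n}$ and
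\[\sum_v\Var(\log y_v)\leq\sum_v\Var(y_v)\leq\sum_\pi\Var(h_\pi)\leq\sum_\pi2nS^{2n}=:K_0 .\]
Now apply \eqref{mult} to $y$ on $V\times F$. Only nesting arcs contribute, and their factors have product at most $e^{K_0}$. This gives an $\epsilon$-solution on $F$ with values in $[1,K]$, where $K=S^{2n}e^{K_0}$.

In the compact product space $[1,K]^{V\times\Lambda}$, the functions that restrict to $\epsilon$-solutions on $F$ thus form a non-empty closed set. As $\epsilon$ and $F$ vary, these sets have the finite intersection property. Any common point is the required solution. The last assertion follows from (P2).
\end{proof}

\begin{theorem}\label{regularized}
For each $\tau>0$, there is a weighting method $M_\tau$ such that, for all FPCSs $A$ and $A'$,
\[\eta(M_\tau(A),A)\leq\epsilon^*(A)+\tau,\qquad d\big(M_\tau(A),M_\tau(A')\big)\leq\frac C\tau\,d(A,A').\]
\end{theorem}
\begin{proof}
Let $x$ be the pointwise infimum of all $(\epsilon^*(A)+\tau)$-solutions on $[0,1]$ with values at least $1$. By (P1) and Proposition \ref{exist}, it is such a solution and $x\leq K$. Let $M_\tau(A)$ be obtained from $x$ by regularizing and normalizing. Define $x'$ in the same way for $A'$.

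Write $\epsilon^*=\epsilon^*(A)$ and $\delta=d(A,A')$. By \eqref{value}, $x'$ is an $(\epsilon^*+\tau+2\delta)$-solution for $A$. Let $z$ be the solution for $A$ in Proposition \ref{exist}, and put $y=x'+\lambda z$ with $\lambda=2K\delta/\tau$. For each compared triple of $A$,
\[|y_v-ay_{v'}|\leq(\epsilon^*+\tau)y_{v'}+2\delta x'_{v'}-\lambda\tau z_{v'}\leq(\epsilon^*+\tau)y_{v'}.\]
Minimality of $x$ gives $x\leq y\leq x'+2K^2\delta/\tau$. The same holds with $x$ and $x'$ interchanged. Regularization does not increase distances, and normalization is Lipschitz on weight sets with values in $[1,K]$.
\end{proof}

\subsection{An error bound for weights}
For a function $f$ of bounded variation, let $\Var_I^+f$ and $\Var_I^-f$ be its positive and negative variation on an interval $I$.

\begin{definition}
The \emph{variation missed by a grid} $F=\{\alpha_1<\dots<\alpha_m\}$ is
\begin{equation}\label{missed}
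\mu_F(f)=\Var f-\sum_j|f(\alpha_{j+1})-f(\alpha_j)|=2\sum_{\text{cells }I}\min\{\Var_I^+f,\Var_I^-f\}.
\end{equation}
For an FPCS, put $\mu_F(A,\epsilon)=\sum_\pi\mu_F(h_\pi)$. We write $\mu_F^\Lambda$ when the last sum in \eqref{missed} is restricted to the cells whose interior meets $\Lambda$.
\end{definition}

Neither $\mu_F$ nor $\mu_F^\Lambda$ increases when $F$ is refined. By the definition of total variation, $\inf_F\mu_F(A,\epsilon)=0$. The next lemma is the main step. It shows that the missed variation bounds the cost of filling in the levels between the grid points.

\begin{lemma}\label{extend}
Let $\epsilon=\epsilon_\Lambda^*(A)$, let $F\subseteq\Lambda$ be a grid, and let $x$ be an $\epsilon$-solution on $F$ with values at most $B$. Then there is an $\epsilon$-solution $z$ on $\Lambda$ such that
\[x\leq z\leq x+\tfrac12KB\,\mu_F^\Lambda(A,\epsilon)\qquad\text{on }F.\]
\end{lemma}
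\begin{proof}
On a cell $I=[\alpha',\alpha'']$, put
\[\xi_v=\min\{x_v(\alpha'),x_v(\alpha'')\},\qquad g_\pi=\max\{\xi_{\pi^+},\,h_\pi\xi_{\pi^-}\},\qquad g_v=\max_{\pi^+=v}g_\pi .\]
Define $y$ to be $x$ on $F$ and $(g_v)_{v\in V}$ in the interior of each cell. By Proposition \ref{exist} and Lemma \ref{repair}, applied to $\xi$ at one level at a time, $y$ satisfies the level constraints on $\Lambda$. We estimate how far it is from satisfying the nesting constraints.

Let $\pi$ end at $v$. Since $x$ satisfies the level constraints, $h_\pi\xi_{\pi^-}\leq h_\pi x_{\pi^-}\leq x_v$ at both ends of $I$. Hence
\begin{equation}\label{ends}
\xi_v\leq g_\pi\leq x_v\qquad\text{at $\alpha'$ and at $\alpha''$.}
\end{equation}
Also, $\Var_I^\pm g_\pi\leq B\Var_I^\pm h_\pi$ for each choice of sign.

Suppose that $v=i^u$. Then $\xi_v=x_v(\alpha'')$, so \eqref{ends} gives $g_\pi(\alpha'')=\xi_v\leq g_\pi(\alpha')$. This means that $\Var_I^+g_\pi\leq\Var_I^-g_\pi$. Consequently,
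\[\Var_I^+g_\pi\leq B\min\{\Var_I^+h_\pi,\Var_I^-h_\pi\}.\]
The positive variation of a maximum is at most the sum of the positive variations. Moreover, by \eqref{ends}, $y_v$ is obtained from $g_v$ on $I$ by possibly raising the value at $\alpha'$. This cannot increase the positive variation. Therefore
\begin{equation}\label{wrong}
\Var_I^+y_v\leq B\sum_{\pi^+=v}\min\{\Var_I^+h_\pi,\Var_I^-h_\pi\}.
\end{equation}
If $v=i^l$, then $g_\pi(\alpha')=\xi_v\leq g_\pi(\alpha'')$, and $y_v$ is obtained by possibly raising the value at $\alpha''$. The same argument bounds $\Var_I^-y_v$ by the right side of \eqref{wrong}.

Let $F'$ be any grid with $F\subseteq F'\subseteq\Lambda$. A cell of $F$ whose interior does not meet $\Lambda$ causes no violation on $F'$. So the violations of $y$ on $V\times F'$ add up to at most $\frac12B\mu_F^\Lambda(A,\epsilon)$. By \eqref{add} and Proposition \ref{exist}, there is an $\epsilon$-solution on $F'$ between $y$ and $y+\rho$, where $\rho=\frac12KB\mu_F^\Lambda(A,\epsilon)$. This bound does not depend on $F'$. Compactness of the product of the intervals $[y_v(\alpha),y_v(\alpha)+\rho]$ now gives a solution on $\Lambda$, as in Proposition \ref{exist}.
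\end{proof}

\begin{theorem}\label{error}
Let $A$ be any FPCS, and let $W$ be a normalized weight set with $\eta_\Lambda(W,A)\leq\epsilon_\Lambda^*(A)+\delta$. Then
\begin{equation}\label{main}
\dist_\Lambda\big(W,\Opt_\Lambda(A)\big)\leq C\inf_F\Big\{|F|\,\delta+\mu_F\big(A,\epsilon_\Lambda^*(A)\big)\Big\},
\end{equation}
where the infimum is over all grids in $[0,1]$ and $C$ depends only on $G$ and $S$. For fixed $A$ and $\Lambda$, the right side tends to $0$ with $\delta$.
\end{theorem}
\begin{proof}
Put $\epsilon=\epsilon_\Lambda^*(A)$ and fix a grid $F$. We may assume that $|F|\delta\leq1$, since the left side is at most $6$.

We first move the grid into $\Lambda$. Form $F_0$ by replacing each point of $F\setminus\Lambda$ with its two neighbours in $\Lambda$. A cell of $F_0$ whose interior meets $\Lambda$ lies inside a cell of $F$. So $\mu_{F_0}^\Lambda(A,\epsilon)\leq\mu_F(A,\epsilon)$.

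Fix $\alpha,\beta\in\Lambda$, and let $F'=F_0\cup\{\alpha,\beta\}$. This grid has at most $3|F|$ points. The weight set $W$ satisfies the nesting constraints. For each compared triple,
\[(a-\epsilon)_+W_{v'}-W_v\leq\delta W_{v'},\qquad \frac{W_v}{a+\epsilon}-W_{v'}\leq S\delta W_{v'}\qquad\text{on }\Lambda.\]
So each level constraint has violation at most $6S\delta$. By \eqref{add}, there is an $\epsilon$-solution $x$ on $F'$ with
\[W\leq x\leq W+18KNS\,|F|\delta .\]
In particular, $x\leq C$. Lemma \ref{extend} gives an $\epsilon$-solution $z^{\alpha\beta}$ on $\Lambda$ such that
\[W\leq z^{\alpha\beta}\leq W+\rho\quad\text{at the levels $\alpha$ and $\beta$},\qquad \rho=C\big(|F|\delta+\mu_F(A,\epsilon)\big).\]

Now put $Z=\sup_{\alpha\in\Lambda}\inf_{\beta\in\Lambda}z^{\alpha\beta}$. At any level $\alpha_0\in\Lambda$, the choice $\alpha=\alpha_0$ shows that $Z\geq W$, and the choice $\beta=\alpha_0$ shows that $Z\leq W+\rho$. By (P1), $Z$ is an $\epsilon$-solution on $\Lambda$. By (P2) and (P3), it yields a member of $\Opt_\Lambda(A)$ within $6n\rho$ of $W$. This proves \eqref{main}. The last assertion holds because $\inf_F\mu_F(A,\epsilon)=0$.
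\end{proof}

To evaluate \eqref{main}, let $f_\pi$ be obtained from $h_\pi$ by replacing each factor $(a-\epsilon)_+$ with $a-\epsilon$. For the rest of this section, put
\[\nu=1-\frac1r\ \text{ for the class }\Hol_r\text{ with }r>1,\qquad \nu=1\ \text{ for the class }\Tra .\]

\begin{lemma}\label{smooth}
Let $A\in\Hol_r$ with $r>1$, or let $A\in\Tra$. Let $0\leq\epsilon\leq S$. Then $\mu_F(h_\pi)\leq\mu_F(f_\pi)$ for every grid $F$. For each $0<\delta\leq1$, there is a grid $F$ with
\[|F|\,\delta+\sum_\pi\mu_F(f_\pi)\leq C\delta^\nu .\]
\end{lemma}
\begin{proof}
The factors $a-\epsilon$ are monotone, so the set $U$ on which they are all positive is an interval, possibly empty. The function $h_\pi$ is continuous, equals $f_\pi$ on $U$ and vanishes elsewhere. Thus $\Var_I^\pm h_\pi\leq\Var_I^\pm f_\pi$ for every $I$, which proves the first claim.

If $A\in\Tra$, each $f_\pi$ is a rational function of degree less than $2n$. Let $F$ consist of $0$, $1$ and the critical points in $[0,1]$ of the non-constant $f_\pi$. Then $|F|\leq C$ and every $\mu_F(f_\pi)$ is $0$.

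Let $A\in\Hol_r$. Since $a+\epsilon\geq1/S$, each $f_\pi$ satisfies the H\"older bounds of order $r$ with $C$ in place of $L$. Put $k=\lceil\delta^{-1/r}\rceil$. On each cell of $F_{k+1}$, Taylor's theorem gives a polynomial $P_\pi$ of degree at most $t-1$ with $|f_\pi'-P_\pi|\leq Ck^{1-r}$. Form $F$ by adding, in each cell, the zeros of those $P_\pi$ that are not identically zero. Then $|F|\leq Ck$. On a cell $I$ of $F$, no $P_\pi$ changes sign. So one of $\Var_I^\pm f_\pi$ is at most $Ck^{1-r}|I|$. Summing gives $\mu_F(f_\pi)\leq Ck^{1-r}$, and $k\delta+k^{1-r}\leq C\delta^\nu$.
\end{proof}

\begin{theorem}\label{stability}
Let $G$ be connected and let $r>1$.
\begin{enumerate}[(a)]
\item If $A,A'\in\Hol_r$, then $D(\Opt(A),\Opt(A'))\leq C\,d(A,A')^{1-1/r}$.
\item If $A,A'\in\Hol_r$ agree on $F_m$, then $D(\Opt(A),\Opt(A'))\leq Cm^{1-r}$.
\item If $A,A'\in\Tra$, then $D(\Opt(A),\Opt(A'))\leq C\,d(A,A')$.
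\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta=2d(A,A')$. We may assume that $0<\delta\leq1$. By \eqref{value}, each $W\in\Opt(A')$ satisfies $\eta(W,A)\leq\epsilon^*(A)+\delta$. Theorem \ref{error} and Lemma \ref{smooth} give $\dist(W,\Opt(A))\leq C\delta^\nu$. Interchanging $A$ and $A'$ proves (a) and (c).

For (b), we may assume that $m>t$. Let $f$ be the difference of two corresponding endpoint functions. Each level lies in an interval of length $t/(m-1)$ containing $t+1$ zeros of $f$. By Rolle's theorem, each of $f,f',\dots,f^{(t)}$ has a zero in this interval. So $|f^{(t)}|\leq Cm^{-\gamma}$ there, and $t$ integrations give $|f|\leq Cm^{-r}$. Now apply (a).
\end{proof}

\begin{remark}
Part (b) attains the order in Theorem \ref{lower}(b): read the levels in $F_m$, choose any member of $\Hol_r$ with these cuts, and return one of its optimal weight sets. This is a statement about the information in $m$ cuts, and it does not bound the running time. For $r=1$, the upper bounds in Table \ref{rates} are trivial.
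\end{remark}

\subsection{Interval-weights}
Following \cite{rezaei16,rk}, the \emph{interval-weight} of criterion $i$ for $\Lambda$ is $\{R(\tilde w_i):W\in\Opt_\Lambda(A)\}$. It is an interval because $\Opt_\Lambda(A)$ is convex. Its centre is the final crisp weight. We now compare the problem on $F_m$, with weights of unrestricted shape, to the problem on $[0,1]$.

\begin{theorem}\label{grid}
Let $G$ be connected and $m\geq2$. Then
\[D_{F_m}\big(\Opt_{F_m}(A),\Opt(A)\big)\leq
\begin{cases}
Cm^{1-r},&A\in\Hol_r,\ 1<r\leq2,\\
Cm^{-2+2/r},&A\in\Hol_r,\ r>2,\\
Cm^{-2},&A\in\Tra.
\end{cases}\]
The same bounds hold for the errors in the ends and the centre of each interval-weight.
\end{theorem}
\begin{proof}
Put $\delta_m=m^{-\min\{r,2\}}$ for $\Hol_r$ and $\delta_m=m^{-2}$ for $\Tra$. The claimed bound is $C\delta_m^\nu$. Write $\ell f$ for the piecewise linear interpolant of $f$ on $F_m$. If $f$ is an endpoint function of $A$ or one of the $f_\pi$, then $|f-\ell f|\leq C\delta_m$.

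\medskip\noindent Step 1: \textit{Optimal weights are near $\Opt_{F_m}(A)$.}
Let $\epsilon=\epsilon_{F_m}^*(A)$. Take an $\epsilon$-solution on $F_m$ with values in $[1,K]$, and interpolate its logarithms linearly. This gives a weight set $Z$.

Fix a compared triple and a cell. Let $a_0,a_1$ and $\rho_0,\rho_1$ be the values of $a$ and of $Z_v/Z_{v'}$ at the two ends. At the relative position $\lambda$ in the cell, the ratio is $\rho=\rho_0^{1-\lambda}\rho_1^\lambda$. The arithmetic-geometric mean inequality gives $\rho\leq\ell a+\epsilon$. For a lower bound, note that $\rho_j\geq b_j:=\max\{a_j-\epsilon,1/K\}$ and $|b_0-b_1|\leq C/m$. The geometric-harmonic mean inequality gives
\[\rho\geq(1-\lambda)b_0+\lambda b_1-\frac{\lambda(1-\lambda)(b_0-b_1)^2}{(1-\lambda)b_1+\lambda b_0}\geq\ell a-\epsilon-Cm^{-2}.\]
Hence $\epsilon^*(A)\leq\eta(Z,A)\leq\epsilon_{F_m}^*(A)+C\delta_m$. Theorem \ref{error} with $\Lambda=F_m$ and Lemma \ref{smooth} now show that each $W\in\Opt(A)$ is within $C\delta_m^\nu$ of $\Opt_{F_m}(A)$ on $F_m$.

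\medskip\noindent Step 2: \textit{The variation missed by $F_m$.}
Let $F$ be any grid. On $F\cup F_m$, the variation sum of $\ell f$ equals the variation sum of $f$ on $F_m$. The variation sum of $f-\ell f$ is at most $2|F|\sup|f-\ell f|$, because this function vanishes on $F_m$. Therefore
\[\mu_{F_m}(f)\leq\mu_F(f)+2|F|\sup|f-\ell f| .\]
Take $f=f_\pi$ and the grid of Lemma \ref{smooth} for $\epsilon=\epsilon^*(A)$ and $\delta=\delta_m$. We get $\mu_{F_m}(A,\epsilon^*(A))\leq C\delta_m^\nu$.

\medskip\noindent Step 3: \textit{Members of $\Opt_{F_m}(A)$ are near optimal weights.}
Let $X\in\Opt_{F_m}(A)$. Since $\epsilon_{F_m}^*(A)\leq\epsilon^*(A)$, it is an $\epsilon^*(A)$-solution on $F_m$. By Lemma \ref{extend} and Step 2, there is an $\epsilon^*(A)$-solution $z$ on $[0,1]$ with $X\leq z\leq X+C\delta_m^\nu$ on $F_m$.

Regularizing $z$ could change its values on $F_m$, so we interpolate it instead. Let $Z_j$ be its piecewise linear interpolants on grids that contain $F_m$ and have mesh tending to $0$. A ratio of positive affine functions is monotone, and the endpoint functions of $A$ are uniformly continuous. So $\eta(Z_j,A)\to\epsilon^*(A)$. By Theorem \ref{error}, the distance from the normalization of $Z_j$ to $\Opt(A)$ tends to $0$. By (P3), this normalization is within $C\delta_m^\nu$ of $X$ on $F_m$. This completes the bound on $D_{F_m}$.

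Finally, $R$ is an average of values at the levels $0$ and $1$, both of which lie in $F_m$. This gives the assertion on interval-weights.
\end{proof}

For BWM with $n\geq3$ and $1<r\leq2$, Theorem \ref{lower}(b) shows that no deterministic procedure using $m$ cuts has a better worst-case order than this discretization.

\subsection{Numerical examples}
Both examples use the BWM graph and $S=9$.

\medskip\noindent\textbf{Example 1.} This example shows why Theorem \ref{grid} allows weights of arbitrary shape. Take three criteria $b,i,w$ with $\tilde a_{bi}=(1,1,1)$ and $\tilde a_{iw}=\tilde a_{bw}=(1,2,3)$. These judgments belong to the scale used in \cite{rk}. An accurate weight set satisfies $w_i^u=w_b^l\leq w_b^u=w_i^l$, so $\tilde w_b$ and $\tilde w_i$ are the same crisp number. Up to a constant factor, there is exactly one accurate weight set, with cuts
\[\tilde w_b=\tilde w_i:\ [1,1],\qquad \tilde w_w:\ \Big[\frac1{3-\alpha},\frac1{1+\alpha}\Big].\]
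Its normalization is at a positive distance from the collection of all triangular weight sets. By Theorem \ref{error}, the errors $\eta$ of triangular weight sets are therefore bounded away from $0$, although $\epsilon^*=0$. So the estimate of \cite[Theorem 1]{rk}, which bounds this gap by the mesh of the grid, cannot hold when $\epsilon^*$ is the optimum over all fuzzy weights. The account of the model in \cite{sk} also restricts the infinite problem to triangular weights, and this example does not concern that version.

\medskip\noindent\textbf{Example 2.} This example shows that the instability can affect the ranking, arbitrarily close to triangular judgments. Take five criteria, with $1$ the best and $5$ the worst, and define $A$ by
\begin{align*}
\tilde a_{12}=\tilde a_{25}&=(1.5,1.8,2.1),&\tilde a_{13}=\tilde a_{35}&=(1.9,2.2,2.5),\\
\tilde a_{14}=\tilde a_{45}&=(2,2,2),&\tilde a_{15}&=(3.4,4,4.6).
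\end{align*}
Let $k\geq6$, and write $s=1-\alpha$, $\varphi=\varphi_k(s)$ and $\psi=\psi_k(s)$. Form $A^+$ by changing four endpoint functions to
\[a_{12}^u=1.8+0.3\varphi,\quad a_{13}^u=2.2+0.3\varphi,\quad a_{25}^l=1.8-0.3\psi,\quad a_{35}^l=2.2-0.3\psi .\]
Form $A^-$ from $A^+$ by interchanging $\tilde a_{1i}$ and $\tilde a_{i5}$ for $i=2,3,4$. Both systems are within $0.3/k$ of $A$ and agree with $A$ on $F_{k+1}$.

Suppose that $\eta(W,A^+)\leq\epsilon\leq0.2$. Factoring $w_1^u/w_5^u$ through $w_3^l$ and through $w_2^l$ gives
\[(a_{13}^u-\epsilon)(a_{35}^l-\epsilon)\leq\frac{w_1^u}{w_5^u}\leq(a_{12}^u+\epsilon)(a_{25}^l+\epsilon).\]
This forces $\epsilon=0.2$ and equality in each factor. The same argument applies to $w_1^l/w_5^l$. Hence
\begin{equation}\label{forced}
\frac{w_1^u}{w_2^l}=2+0.3\varphi,\qquad\frac{w_2^l}{w_5^u}=2-0.3\psi,\qquad\frac{w_2^u}{w_5^l}=2+0.3s .
\end{equation}
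The value $0.2$ is attained by the cuts
\begin{align*}
\tilde w_1&:\ [2-0.045s^2,\ 2+0.3\varphi],&\tilde w_2=\tilde w_3&:\ [1,\ 1+0.15s],\\
\tilde w_4&:\ [1.07,\ 1.07],&\tilde w_5&:\ [0.5,\ 1/(2-0.3\psi)].
\end{align*}
Indeed, the comparisons involving criteria $2$ and $3$ have error $0.2$. The ratios involving criterion $4$ lie in $[1.81,2.15]$. The error for $\tilde a_{15}$ is at most $0.09+0.6/k<0.2$. So $\epsilon^*(A^+)=0.2$.

Now let $W$ be any optimal weight set for $A^+$. On each half-cell, one of $\varphi,\psi$ is constant. By \eqref{forced}, $w_2^l$ is then proportional to an upper endpoint function, so it is both non-decreasing and non-increasing. Thus $w_2^l$ is constant on $[0,1]$, and we scale it to $1$. Then $w_5^l\leq w_5^u(1)=0.5$, so $w_2^u\leq1+0.15s$. Also $w_4^l(0)\geq1.8\,w_5^u(0)=18/17$.

Taking reciprocals of all weights and interchanging criteria $1$ and $5$ maps the minimizers for $A^+$ onto those for $A^-$. This gives Table \ref{reversal}.

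\begin{table}[ht]
\caption{Bounds for all optimal weight sets in Example 2, scaled so that $\tilde w_2$ has modal value $1$\label{reversal}}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
FPCS&$R(\tilde w_2)$&All endpoint values of $\tilde w_4$&Ranking\\
\hline\hline
$A^+$&$\leq1.025$&$\geq18/17>1.058$&$4$ above $2$\\
\hline
$A^-$&$\geq0.978$&$\leq17/18<0.945$&$2$ above $4$\\
\hline
\end{tabular}
\end{table}

Every optimal weight set for $A^+$ thus orders criteria $2$ and $4$ oppositely to every optimal weight set for $A^-$. This holds whether we rank by $R$ or by modal values. For $k=128$, both systems are within $0.0024$ of $A$ and coincide with it on $F_{129}$, the finest grid used in \cite{rk}. There is no conflict with Theorem \ref{stability}(c), since $A^\pm\notin\Tra$.

\section{Conclusion and future plan}
We have studied how the optimal weights of $\alpha$-FBWM depend on the judgments, for a bounded scale, a connected comparison graph and the supremum metric. The main findings are as follows.
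\begin{enumerate}
\item Under exact fuzzy division, no weighting method is both correct and continuous, unless the graph is a star.
\item For judgments of any shape, the distance to the optimal weights is bounded in terms of the excess error and the variation missed by a grid.
\item On graphs other than stars, the exact worst-case orders over $\Hol_r$ are $\delta^{1-1/r}$ for perturbations and $m^{1-r}$ for recovery from $m$ cuts. For arbitrary shapes, a small tolerance $\tau$ permits a Lipschitz constant of exact order $1/\tau$.
\item Within the class of triangular and trapezoidal judgments, the optimal weights are Lipschitz stable. The interval-weights converge at second order when the shape of the weights is left free.
\end{enumerate}
These results have some limitations.
\begin{enumerate}
\item The constants in the upper bounds depend on the number of paths in the graph and are very large. The rates are sharp only for a fixed graph.
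\item The lower bounds are worst-case statements that perturb the shapes of the judgments. They do not apply to changes within a fixed finite linguistic scale.
\item The upper bounds do not cover models in which the weights must be triangular.
\end{enumerate}
They also suggest three questions.
\begin{enumerate}
\item How do the best constants grow with the number of criteria in BWM?
\item Is the rate in Theorem \ref{grid} sharp for $r>2$?
\item What are the corresponding rates for type-2 fuzzy judgments, whose cuts depend on two parameters?
\end{enumerate}

\end{document}
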